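# Limits of block coordinate descent with one-sided smoothing for joint delay-energy optimization in multi-hop D2D networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing and resource allocation in multi-hop device-to-device (D2D) networks are often optimized alternately. Hu, Gondzio and Kou proposed a block coordinate descent (BCD) framework that smooths the maximum delay in the routing block and keeps it exact in the resource block. They state that it reaches an $\varepsilon$-neighborhood of a stationary point in polynomial time. We show that no such guarantee holds for any $\varepsilon<1$, measured in the maximum norm of the routing fractions, however large the smoothing parameter $\mu$ is. Our results assume exact block solutions and a fixed rational trade-off weight in $(0,1)$. They use directed acyclic networks with freely chosen gains, budgets and demands.

The main theorem shows that a BCD iteration can execute, up to a small error, a projected Euler step of length $1/\mu$ for any normalized affine vector field with zero diagonal. It does so on a network with polynomially bounded data whose only stationary routing is optimal. Hence, from a prescribed initial routing, BCD may oscillate forever or need exponentially many iterations, and deciding whether it ever approaches a stationary point is PSPACE-hard. Finding an approximate fixed point of BCD is PPAD-hard. A smaller example with $K\ge20$ commodities drives BCD from every start to a non-stationary point costing at least $K/8$ times the optimum.

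## 1. Introduction

In a multi-hop D2D network, routes determine where bandwidth and power are needed, and the resulting rates determine which routes are attractive. Hu, Gondzio and Kou [1] model this coupling as a joint routing and resource allocation (JRRA) problem. Its objective combines the bottleneck delay with the total energy.

Their BCD framework alternates between two convex subproblems. The routing subproblem replaces the maximum delay by a Log-Sum-Exp (LSE) function with parameter $\mu$, while the resource subproblem retains the maximum. Theorem 6 of [1] states convergence to an $\varepsilon$-neighborhood of a stationary point of the smoothed problem, and the conclusion of [1] adds that this takes polynomial time. The radius $\varepsilon$ is not quantified. The errors discussed in its proof come from truncating the inner solvers and from smoothing.

With $K$ commodities, the two block objectives differ by at most $(\ln K)/\mu$. One may therefore expect the radius to vanish when the subproblems are solved exactly and $\mu\to\infty$. Two effects prevent this.

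- The resource block saves energy by slowing every commodity that has a link of its own until its delay equals the bottleneck delay.
- At equal delays the LSE gradient is uniform for every $\mu$. The routing block then prices each delay at $1/K$, whatever its true multiplier is.

A large $\mu$ shortens the resulting steps but does not correct their direction. We show that this direction can be prescribed almost arbitrarily.

Our contributions are listed below. All of them concern exact block solutions on the directed acyclic instances of Section 3.

- We give an instance with $K\ge20$ commodities on which BCD, from any start and for any $\mu$, ends at a non-stationary point costing at least $K/8$ times the optimum (Theorem 1).
- We construct networks on which BCD acts as $\mathbf x\mapsto\Pi(\mathbf x+(W\mathbf x+\mathbf c+\mathbf e)/\mu)$. Here $W$ is any normalized matrix with zero diagonal, $\mathbf e$ is small, and $\Pi$ projects onto the unit cube. The JRRA problem itself has a single stationary routing, and so does its smoothing once $\mu$ exceeds a polynomial threshold (Theorem 2).
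- From a prescribed initial routing and for every $\mu\ge1$, we derive non-convergence, an exponential iteration lower bound and PSPACE-hardness (Theorem 3). We also prove that finding an approximate fixed point is PPAD-hard (Theorem 4). If both blocks are smoothed, the same networks are solved in $\lceil\mu\rceil$ iterations for $\mu$ above the threshold (Proposition 1).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 constructs the networks, Section 5 proves the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Related works

### 2.1. Convergence of block methods

For a smooth objective and two convex blocks, Grippo and Sciandrone [2] proved that every limit point of exact alternating minimization is stationary. Powell [3] showed that this can fail with three blocks. For non-smooth objectives, block methods can stall at non-stationary points unless a regularity condition holds [4]. Surrogates are admissible when they bound the objective from above and match it to first order [5].

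In these settings, counterexamples included, the objective never increases. The framework of [1] falls outside them because its blocks minimize different functions. We take from [1] the model, the algorithm and the time-domain convexity of the resource subproblem.

### 2.2. Computational power of iterative methods

The $k$-means method is a two-block method. It can take exponentially many iterations [6], and predicting its output is PSPACE-complete [7]. Similar results hold for the simplex method [8] and for online gradient descent with adversarial data [9]. Closest in spirit to our main theorem, Andrade, Frongillo and Piliouras [10] showed that replicator dynamics in matrix games can approximate very general dynamical systems.

Simulating discrete computation by saturating analog units is a known idea; see [11]. The ring counter and master–slave latches in Appendix C are standard circuit designs. The new step here is to realize an arbitrary asymmetric interaction matrix within a two-block optimization method, uniformly in $\mu$ and with polynomially bounded data.

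### 2.3. Stationary points and equilibria

Finding an approximate KKT point of a smooth function over a polytope belongs to CLS, which equals PPAD ∩ PLS [12]. Equilibria of network congestion and coordination games, which have a potential, are CLS-complete [13]. General polymatrix games are PPAD-complete even at constant accuracy [14]. Theorem 4 shows that the fixed points of BCD are at least as hard to find as equilibria of these general games.

## 3. System model and problem formulation

### 3.1. Network and resource model

We use formulation (4) of [1], with data measured in nats and unit noise density. A directed network $(\mathcal V,\mathcal E)$ carries $K$ commodities. Commodity $k$ has demand $M^k$ and is routed by a unit flow $(x_e^k)$. Link $e$ has gain $1/\gamma_e$, bandwidth $l_e$, power $p_e$ and load $m_e=\sum_kM^kx_e^k$. Its delay per unit of data is

$$\tau_e=\Big[l_e\ln\Big(1+\frac{p_e}{\gamma_el_e}\Big)\Big]^{-1}.$$

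An *allocation* $(\mathbf l,\mathbf p)$ uses total bandwidth at most $B$, and power at most $P_i$ on the links leaving node $i$. Put

$$T_k=M^k\sum_ex_e^k\tau_e,\qquad T=\max_kT_k,\qquad E=\sum_em_ep_e\tau_e .$$

Throughout, $\alpha\in(0,1)$ is a fixed rational number. The exact and smoothed objectives are

$$\mathcal J=\alpha T+(1-\alpha)E,\qquad \tilde{\mathcal J}_\mu=\frac\alpha\mu\ln\sum_ke^{\mu T_k}+(1-\alpha)E .$$

The minimum of $\mathcal J$ is $\mathcal J^*$, and the LSE weights are $\beta_k=e^{\mu T_k}/\sum_je^{\mu T_j}$.

One *BCD iteration* maps a routing $\mathbf x$ to $\mathbf x^+$ in two phases.

1. **Resource step.** Choose $(\mathbf l,\mathbf p)$ minimizing $\mathcal J(\mathbf x,\cdot)$.
2. **Routing step.** Choose $\mathbf x^+$ minimizing $\tilde{\mathcal J}_\mu(\cdot,\mathbf l,\mathbf p)$.

This is Algorithm 4 of [1] with its two stated subproblems solved exactly, started from a routing and its optimal allocation. A stopping rule only truncates the sequence, and the pocket mechanism of [1] only selects one of its members.

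### 3.2. Binary instances

Our instances are *binary*, meaning that they have the following properties.

- The network is acyclic.
- Commodities $1,\dots,N$ are *free*. Each has unit demand and exactly two paths, numbered $0$ and $1$. Every other commodity has exactly one path.
- Every commodity has a *private link*, which lies on all of its paths and on no path of another commodity.
- Every link lies on all paths of some commodity.

A routing is then a vector $\mathbf x\in[0,1]^N$, where $x_k$ is the fraction sent on path $1$. No link ever becomes inactive. A bound on $T$ keeps every $l_e$ and $p_e$ away from zero, so sublevel sets are compact and all minima below are attained.

Fix an allocation. For a free commodity $k$, let $\delta_k$ be the delay of path $1$ minus that of path $0$. Let $S_k$ be $1-\alpha$ times the difference between the energies per unit of paths $0$ and $1$. Raising $x_k$ by $\Delta$ raises $T_k$ by $\delta_k\Delta$, lowers $(1-\alpha)E$ by $S_k\Delta$, and changes no other delay.

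### 3.3. Stationarity

For a probability vector $\boldsymbol\theta$, let $\mathcal L_\theta=\alpha\sum_k\theta_kT_k+(1-\alpha)E$. An allocation is *$\rho$-balanced* for $\mathbf x$, with weights $\boldsymbol\theta$, if it minimizes $\mathcal L_\theta(\mathbf x,\cdot)$ and

$$\sum_k\theta_kT_k\ge T-\rho .$$

The point $(\mathbf x,\mathbf l,\mathbf p)$ is *$\rho$-stationary* if, in addition, $\mathbf x$ minimizes $\mathcal L_\theta(\cdot,\mathbf l,\mathbf p)$. This definition covers the usual notions for both objectives.

**Lemma 1 (First-order conditions).** *In a binary instance:*

*(a) A minimizer of $\mathcal J(\mathbf x,\cdot)$ is $0$-balanced. A KKT point of $\mathcal J$, in epigraph form, is $0$-stationary.*

*(b) With $\rho=(\ln K)/\mu$ and $\boldsymbol\theta=\boldsymbol\beta$, a minimizer of $\tilde{\mathcal J}_\mu(\mathbf x,\cdot)$ is $\rho$-balanced, and a KKT point of $\tilde{\mathcal J}_\mu$ is $\rho$-stationary.*

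*Proof.* In (a), let $\alpha\theta_k$ be the multiplier of $T_k\le T$, so that $\sum_k\theta_kT_k=T$. In (b),

$$\sum_k\beta_kT_k=\frac1\mu\ln\sum_ke^{\mu T_k}+\frac1\mu\sum_k\beta_k\ln\beta_k\ge T-\frac{\ln K}\mu .$$

In every case the point satisfies the first-order conditions of $\mathcal L_\theta$ in the variables concerned. This function is linear in $\mathbf x$. Under the smooth change of variables $(\mathbf l,\mathbf p)\mapsto(\mathbf l,\boldsymbol\tau)$, both $p_e$ and $p_e\tau_e$ are convex [1, Lemma 1 and proof of Theorem 1]. The first-order conditions therefore give global optimality in each block. ∎

## 4. Hard networks for the BCD framework

### 4.1. Delay equalization and wideband comparison

**Lemma 2 (Delay equalization).** *In a binary instance, the resource step gives $T_k=T$ for every $k$.*

*Proof.* If $T_k<T$, slightly lower the power on the private link of $k$. This leaves $T$ unchanged. The rate is strictly concave in the power and vanishes at zero, so $p_e\tau_e$ strictly decreases. This contradicts optimality. ∎

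**Remark 1 (Fixed points do not depend on $\mu$).** After the resource step, $\beta_k=1/K$. By convexity, $\mathbf x$ solves its own routing step exactly when it minimizes $\frac\alpha K\sum_kT_k+(1-\alpha)E$ at the current allocation. Fixed points thus route according to the *average* delay.

For a feasible positive power vector $\mathbf p'$, call $\gamma_e/p'_e$ the *ideal delay* of link $e$, and let $T'_k=M^k\sum_ex_e^k\gamma_e/p'_e$. Define the *excess energy* of an allocation by $X=\sum_em_e(p_e\tau_e-\gamma_e)$.

**Lemma 3 (Wideband comparison).** *In a binary instance, every allocation satisfies $p_e\tau_e\ge\gamma_e$. Suppose that $\zeta>0$ and*

$$B\ge\zeta^{-1}|\mathcal E|^2\Big(\sum_kM^k\Big)\Big(1+\sum_iP_i\Big).\tag{1}$$

*Then every $\rho$-balanced allocation and every feasible positive $\mathbf p'$ satisfy*

$$\alpha(T-\rho)+(1-\alpha)X\le\alpha\sum_k\theta_kT'_k+\zeta.\tag{2}$$

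*Proof.* The inequalities $u/(1+u)\le\ln(1+u)\le u$ give $\gamma_e/p_e\le\tau_e\le\gamma_e/p_e+1/l_e$. Combine $\mathbf p'$ with the bandwidths $B/|\mathcal E|$. By (1), this allocation has delays at most $T'_k+\zeta$ and excess energy at most $\zeta$. Compare the two values of $\mathcal L_\theta$ and cancel the common term $(1-\alpha)\sum_em_e\gamma_e$. ∎

We use two auxiliary types of commodity. A *keeper* of the link $(i,j)$ starts at a new node, reaches $i$ over a private link, and ends at $j$. If its demand is $M$, it forces $\tau_{ij}\le T/M$. An *idle* commodity sends unit demand across an isolated link.

### 4.2. A network with one free commodity

**Theorem 1 (Ascent to a non-stationary point).** *For every $K\ge20$ there is a binary instance with $K$ commodities and $N=1$ such that:*

*(a) for every $\mu>0$ and $x\in[0,1]$, BCD gives $x^+\ge\min\{1,x+1/(3\mu)\}$;*

*(b) every feasible point with routing $x$ has $\mathcal J\ge(Kx/8)\mathcal J^*$;*

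*(c) every KKT point of $\mathcal J$, and of $\tilde{\mathcal J}_\mu$ for $\mu\ge20\ln K$, has $x<1/4$.*

*Proof sketch.* Path $1$ adds up to about one unit of delay and saves about $2\alpha/K$ in the energy term. The true price of delay is close to $\alpha$, but the routing step charges $\alpha/K$. The full proof is in Appendix A. ∎

BCD therefore reaches $x=1$ within $\lceil3\mu\rceil$ iterations, even from the global optimum. From the even split, every iterate costs at least $(K/16)\mathcal J^*$, so keeping the best iterate does not help.

### 4.3. A programmable network

Let $2\le N\le Q$ be integers. Let $W\in\mathbb R^{N\times N}$ have zero diagonal, and let $\mathbf c\in\mathbb R^N$. Assume that all their entries are multiples of $1/Q$ in $[-1,1]$. Put

$$K=3Q^3,\qquad g=Q^{-A},\qquad w^0_{kj}=2+W_{kj},\qquad w^1_{kj}=2\quad(j\ne k).$$

The symbol $O(g^m)$ denotes a quantity bounded in absolute value by $Q^Cg^m$, where $C$ depends only on $\alpha$. The integer $A$ is chosen last, sufficiently large in terms of $\alpha$.

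The network $\mathcal N(W,\mathbf c,Q)$ has a hub $z$. For each $k\le N$ and $\sigma\in\{0,1\}$ it has nodes $s_k,a_k^\sigma,b_k^\sigma,v_k,t_k,o_k$. Tables 1 and 2 give its links and commodities.

**Table 1. Links and power budgets**

| Link | Inverse gain $\gamma_e$ | Budget of its tail |
|---|---|---|
| $(z,a_k^\sigma)$ | $1-\sigma g$ | $2N$ |
| $(a_k^\sigma,b_k^\sigma)$ | $1+\sigma g$ | $1+g\sum_{j\ne k}w^\sigma_{kj}$ |
| $(a_k^\sigma,v_j)$, $j\ne k$ | $gw^\sigma_{kj}$ | shared with the row above |
| $(v_k,t_k)$ and $(v_k,o_k)$ | $1$ | $2$ |
| $(s_k,a_k^\sigma)$ and $(b_k^1,v_k)$ | $1$ | express |
| $(b_k^0,v_k)$ | $1+g+\dfrac{\alpha(g+g^2c_k)}{(1-\alpha)K}$ | express |
| private links of keepers and idle commodities | $1$ | express |

An *express* budget equals $g^{-4}\sum_e\gamma_e$, summed over the outgoing links. It allows each of them an ideal delay of $g^4$. Nodes without outgoing links have budget $1$. The bandwidth $B$ is the least integer satisfying (1) with $\zeta=g^3$.

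**Table 2. Commodities**

| Type | Path or paths | Demand |
|---|---|---|
| free commodity $k$ | $s_k\to a_k^\sigma\to b_k^\sigma\to v_k\to t_k$, $\sigma=0,1$ | $1$ |
| relay $(k,\sigma,j)$, $j\ne k$ | $a_k^\sigma\to v_j\to o_j$ | $1$ |
| anchor $(k,\sigma)$ | $z\to a_k^\sigma\to b_k^\sigma$ | $1$ |
| keeper | one for each $(s_k,a_k^\sigma)$ and each $(b_k^\sigma,v_k)$ | $g^{-3}$ |
| idle | enough to bring the total to $K$ | $1$ |

The first four types number $2N^2+5N\le K$. The network is acyclic. Since there is no link $(a_k^\sigma,v_k)$, the listed paths are the only ones. A free commodity has its last link as private link, and every other commodity has its first. The instance is thus binary. Its size is polynomial in $Q$, and all its data are ratios of integers bounded by a polynomial in $Q$.

The network passes signals in one direction. Suppose commodity $j$ moves to its slower path $1$. It then needs more power at $v_j$, which slows the link $(v_j,o_j)$. The relays compensate by drawing more power at the nodes $a_k^\sigma$. This slows the two paths of commodity $k$ in the proportions $w^0_{kj}$ and $w^1_{kj}$. The anchors ensure that no power is wasted along this chain.

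## 5. Theoretical analysis and lower bounds

### 5.1. The BCD map of the programmable network

**Lemma 4 (Response of the resource block).** *In $\mathcal N(W,\mathbf c,Q)$, every $g^3$-balanced allocation for $\mathbf x$ satisfies $T=2+O(g^2)$ and $X=O(g^3)$. For every $k\le N$,*

$$\delta_k=g-g^2(W\mathbf x)_k+O(g^3),\qquad S_k=\frac\alpha K(g+g^2c_k)+O(g^3),\qquad\theta_k=O(g).$$

*Proof sketch.* An explicit power vector bounds $T$ from above. The deadlines and budgets then bound each path delay from below, and the hub budget forces these bounds to be nearly tight. The full proof is in Appendix B.1. ∎

**Theorem 2 (Universality of the BCD map).** *The network $\mathcal N(W,\mathbf c,Q)$ has the following properties.*

*(a) For every $\mu>0$ and $\mathbf x\in[0,1]^N$,*

$$\mathbf x^+=\Pi\Big(\mathbf x+\frac1\mu(W\mathbf x+\mathbf c+\mathbf e)\Big)\quad\text{for some }\mathbf e\text{ with }\|\mathbf e\|_\infty\le\frac1Q,\tag{3}$$

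*where $\Pi$ is the projection onto $[0,1]^N$.*

*(b) Every KKT point of $\mathcal J$ has the routing $\mathbf x=\mathbf 1$, which is therefore the optimal routing. Every KKT point of $\tilde{\mathcal J}_\mu$ has the same routing if $\mu\ge\mu_0:=g^{-3}\ln K$.*

*(c) Every feasible point with $\|\mathbf x-\mathbf 1\|_\infty=1$ has $\mathcal J\ge\mathcal J^*+\alpha g/(2K)$.*

*Proof sketch.* The routing step moves $x_k$ until $\beta_k$ reaches $S_k/(\alpha\delta_k)$ or a bound becomes active. Lemmas 2 and 4 turn this into (3). The true weights $\theta_k$ are much smaller than $1/K$, so stationarity forces $x_k=1$. The full proof is in Appendix B.2. ∎

The network does not depend on $\mu$. Equation (3) therefore also applies when $\mu$ changes between iterations.

### 5.2. Non-convergence and iteration complexity

Let $F:\{0,1\}^\nu\to\{0,1\}^\nu$ be a Boolean circuit, and let $\omega_0$ be a word with first bit $0$. We say that $(F,\omega_0)$ *accepts at time $m$* if $F^m(\omega_0)$ is the first iterate whose first bit is $1$. Deciding whether it ever accepts is PSPACE-complete, since $F$ can be the transition function of a polynomial-space Turing machine.

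**Theorem 3 (Simulation of iterated circuits).** *From $(F,\omega_0)$ one can compute in polynomial time a network $\mathcal N(W,\mathbf c,Q)$, with $Q$ polynomial in the size of $F$, and a routing $\mathbf x^{(0)}\in\{0,1\}^N$ with the following property. Run BCD from $\mathbf x^{(0)}$ with any smoothing parameters $\mu^{(n)}\ge1$, and put $\Sigma_n=\sum_{i<n}1/\mu^{(i)}$.*

*(a) If $(F,\omega_0)$ never accepts, then $\|\mathbf x^{(n)}-\mathbf 1\|_\infty=1$ for all $n$. If also $\Sigma_n\to\infty$, the routings do not converge.*

*(b) If it accepts at time $m$, then $\|\mathbf x^{(n)}-\mathbf 1\|_\infty=1$ whenever $\Sigma_n\le m$. If also $\Sigma_n\to\infty$, then $\mathbf x^{(n)}=\mathbf 1$ for all large $n$.*

*Proof sketch.* Four coordinates form a clock. Others implement the gates of $F$ and two registers, so that each clock cycle applies $F$ once. On acceptance, three further coordinates drive the whole routing to $\mathbf 1$. The full proof is in Appendix C. ∎

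**Corollary 1 (Limits of convergence guarantees).** *For BCD with a constant parameter $\mu\ge1$ and a prescribed initial routing:*

*(a) There is one instance on which, for every $\mu$, the routings do not converge and stay at distance $1$ from the only stationary routing.*

*(b) For each $\nu$ there is an instance, with size and data polynomial in $\nu$, on which BCD reaches the optimum but first spends at least $\mu2^\nu$ iterations at distance $1$ from the optimal routing.*

*(c) For fixed $\mu$ and $0\le\varepsilon<1$, it is PSPACE-hard to decide whether BCD ever comes within distance $\varepsilon$ of a stationary routing, even if the data are written in unary.*

*Distances are in the maximum norm, and stationarity refers to $\mathcal J$. In (a) it may also refer to $\tilde{\mathcal J}_\mu$ whenever $\mu\ge\mu_0$.*

*Proof.* Apply Theorems 2(b) and 3 to the identity circuit, to a binary counter with $\nu+1$ bits, and to a general circuit, respectively. ∎

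**Remark 2 (The radius in [1, Theorem 6]).** Any two routings are within distance $1$ of each other. By Corollary 1(a), no smaller radius can be guaranteed, even with exact inner solvers and an arbitrarily small smoothing error. By Theorem 2(c), the best iterate also has an optimality gap bounded below independently of $\mu$.

### 5.3. Complexity of fixed points

BCD stops when successive iterates are close. One might try to reach such a point by some faster method. We use the following theorem of Rubinstein [14]. For some constant $\varepsilon_*>0$, finding an $\varepsilon_*$-approximate Nash equilibrium is PPAD-complete in polymatrix games of degree three with two actions per player and payoffs in $[0,1]$.

**Theorem 4 (PPAD-hardness of fixed points).** *There is a constant $\varepsilon_0>0$ such that, for every $\mu\ge1$, finding a routing with $\|\mathbf x^+-\mathbf x\|_\infty\le\varepsilon_0/\mu$ is PPAD-hard. This holds on binary instances with polynomially bounded data in which such a routing exists.*

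*Proof.* Let $x_k$ be the probability that player $k$ takes action $1$, and let $\psi_k(\mathbf x)$ be the payoff advantage of that action. The function $\psi_k$ is affine in at most three other coordinates. Its values and coefficients lie in $[-3,3]$.

Put $\varepsilon_0=\varepsilon_*/6$ and $Q=\max\{N,\lceil5/\varepsilon_0\rceil\}$. Round the coefficients of $\boldsymbol\psi/3$ to multiples of $1/Q$ to obtain $W$ and $\mathbf c$. Then $W\mathbf x+\mathbf c+\mathbf e$ is within $5/Q\le\varepsilon_0$ of $\boldsymbol\psi(\mathbf x)/3$.

Suppose $\|\mathbf x^+-\mathbf x\|_\infty\le\varepsilon_0/\mu$. If $|\psi_k|\le6\varepsilon_0$, player $k$ has regret at most $\varepsilon_*$. If $\psi_k>6\varepsilon_0$, the unprojected step in (3) exceeds $\varepsilon_0/\mu$. Hence $x_k^+=1$, and the regret $(1-x_k)\psi_k$ is at most $3\varepsilon_0$. The case $\psi_k<-6\varepsilon_0$ is symmetric. Thus $\mathbf x$ is an $\varepsilon_*$-approximate equilibrium.

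Finally, the map (3) with $\mathbf e=\mathbf 0$ has a fixed point by Brouwer's theorem. BCD moves that point by at most $1/(Q\mu)\le\varepsilon_0/(5\mu)$. Since the map with $\mathbf e=\mathbf 0$ is continuous, nearby rational routings qualify as well. ∎

### 5.4. Smoothing both blocks

The lower bounds come from the mismatch between the two block objectives. Consider the variant in which the resource step also minimizes $\tilde{\mathcal J}_\mu$. That subproblem is still convex in $(\mathbf l,\boldsymbol\tau)$.

**Proposition 1 (Consistent smoothing).** *On a binary instance, every limit point of this variant is a KKT point of $\tilde{\mathcal J}_\mu$. On $\mathcal N(W,\mathbf c,Q)$ with $\mu\ge\mu_0$, it reaches the optimal routing from any start within $\lceil\mu\rceil$ iterations.*

*Proof.* The first claim follows from the classical two-block argument [2]. Let $\mathbf r^{(n)}$ be the allocation computed for $\mathbf x^{(n)}$. The objective values decrease to a limit $v$. For all $\mathbf x$ and $\mathbf r$ we have $\tilde{\mathcal J}_\mu(\mathbf x^{(n)},\mathbf r)\ge v$ and $\tilde{\mathcal J}_\mu(\mathbf x,\mathbf r^{(n)})\ge v$. A limit point is therefore optimal in each block, and smoothness makes it a KKT point.

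For the second claim, Lemmas 1 and 4 give $\beta_k=O(g)$ for $k\le N$ after each resource step. The commodities with one path thus have total weight at least $1/2$, and their delays do not change in the routing step. Hence the new weights satisfy

$$\beta_k^+\le2\beta_ke^{\mu\delta_k(x_k^+-x_k)}.$$

If $x_k^+<1$, optimality gives $\beta_k^+\ge S_k/(\alpha\delta_k)\ge1/(2K)$. For small $g$ this implies $\mu\delta_k(x_k^+-x_k)\ge1$. Since $0<\delta_k\le1$, we obtain $x_k^+\ge\min\{1,x_k+1/\mu\}$. ∎

## 6. Conclusion

We studied the BCD framework of [1], in which only the routing block is smoothed. With exact block solutions, its routing update can follow any normalized affine vector field with zero diagonal, on a problem whose only stationary routing is optimal. This rules out a nontrivial convergence radius and a polynomial iteration bound for the general formulation. On the same networks, smoothing both blocks with a sufficiently large parameter restores convergence.

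These are worst-case results for wideband directed networks with freely chosen gains. They do not contradict the experiments in [1]. Whether the same behavior occurs when the gains come from a planar path-loss model remains open.

## Appendix A. Theoretical proofs for the network with one free commodity

*Proof of Theorem 1.* The free commodity enters a node $s$ over a private link. It continues on path $0$, $s\to a\to t$, or on path $1$, $s\to b\to t$. The links $(s,a)$, $(s,b)$, $(a,t)$ and $(b,t)$ have keepers with demands $100$, $100$, $2$ and $1/K$, respectively. There are $K-5$ idle commodities.

Let $\gamma_{at}=2\alpha/((1-\alpha)K)$, and let $\gamma_e=\zeta$ on all other links. Set $P_b=\zeta$. Give every other node enough power for an ideal delay of $\zeta$ on each outgoing link, and choose $B$ by (1). Below, $o(1)$ refers to $\zeta\to0$ with $K$ fixed, uniformly in $x$ and $\mu$. We fix a sufficiently small $\zeta$ at the end.

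At full power, the ideal delays are $x+o(1)$ for the free commodity, $1/K+o(1)$ for the keeper of $(b,t)$, and $o(1)$ for the rest. Put $\bar x=\max\{x,1/K\}$. Every allocation satisfies

$$\tau_{bt}\ge1,\qquad T\ge\bar x\,\tau_{bt},\qquad\tau_{at}\le T/2,\qquad\tau_{sa},\tau_{sb}\le T/100.\tag{A.1}$$

**1) The BCD step.** By (2) and (A.1), the resource step gives $T=\bar x+o(1)$, $\tau_{bt}=1+o(1)$ and $X=o(1)$. All loads are at least $1/K$, so $p_e\tau_e=\gamma_e+o(1)$. Hence $S_1=2\alpha/K+o(1)$ and $\delta_1\le1.1$.

By Lemma 2, the weight of the free commodity after the routing step is $\beta_1=u/(K-1+u)$, where $u=e^{\mu\delta_1(x^+-x)}$. If $x^+<1$, optimality gives $\alpha\beta_1\delta_1\ge S_1$. Then $\delta_1>0$ and $\beta_1\ge1.5/K$, so $u\ge1.5$. Thus

$$x^+-x\ge\frac{\ln1.5}{1.1\mu}\ge\frac1{3\mu},$$

which proves (a).

**2) The objective.** Every feasible point has $\mathcal J\ge\alpha x$. At $x=0$ the load on $(a,t)$ is $3$, so $\mathcal J^*\le\alpha/K+6\alpha/K+o(1)\le8\alpha/K$. This proves (b).

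**3) Stationary points.** By Lemma 1, it suffices to exclude a $0.05$-stationary point with $x\ge1/4$. At such a point, (2) gives

$$\alpha(T-0.05)+(1-\alpha)X\le\alpha\Big(\theta_1x+\frac{1-\theta_1}K\Big)+o(1).$$

Since $T\ge x\ge1/4$ and $1/K\le0.05$, it follows that

$$\theta_1\ge0.59,\qquad T\le1.06,\qquad(1-\alpha)X\le0.06\alpha .$$

By (A.1), $\delta_1\ge1-0.51T\ge0.45$. The links $(s,a)$ and $(a,t)$ have load at least $2$, so $S_1\le2\alpha/K+0.03\alpha+o(1)\le0.14\alpha$. Hence $\partial\mathcal L_\theta/\partial x=\alpha\theta_1\delta_1-S_1>0$. This forces $x=0$, a contradiction. ∎

## Appendix B. Theoretical proofs for the programmable network

### B.1. Proof of Lemma 4

For $\boldsymbol\xi\in[0,2]^N$, put $y_k^\sigma(\boldsymbol\xi)=\sum_{j\ne k}w^\sigma_{kj}\xi_j\in[0,6N]$. Let $\bar y(\boldsymbol\xi)$ be the average of these $2N$ numbers. We omit the argument when $\boldsymbol\xi=\mathbf x$.

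**1) Comparison powers.** Let $\Gamma=6N+9$. Give each link leaving an express node the ideal delay $g^4$, and assign the following powers:

- $1+g\xi_j+\Gamma g^2$ to $(v_j,t_j)$, and $1-g\xi_j-\Gamma g^2$ to $(v_j,o_j)$;
- $gw^\sigma_{kj}(1+g\xi_j+2\Gamma g^2)$ to $(a_k^\sigma,v_j)$;
- the remaining power $1-g^2y_k^\sigma(\boldsymbol\xi)+O(g^3)$ of $a_k^\sigma$ to $(a_k^\sigma,b_k^\sigma)$;
- $1+g^2\big(y_k^\sigma(\boldsymbol\xi)-\bar y(\boldsymbol\xi)\big)$ to $(z,a_k^\sigma)$.

All budgets are respected. Expanding the reciprocals under the routing $\mathbf x$ gives

$$
\begin{aligned}
\text{free commodity } j:\quad&T'\le2+g(x_j-\xi_j)+(6N+4-\Gamma)g^2+O(g^3)\le2+g(x_j-\xi_j),\\
\text{relay}:\quad&T'\le2+(8-\Gamma)g^2+O(g^3)\le2,\\
\text{anchor}:\quad&T'=2+g^2\bar y(\boldsymbol\xi)+O(g^3).
\end{aligned}\tag{B.1}
$$

Keepers and idle commodities have $T'\le2$.

Now fix a $g^3$-balanced allocation and write $\chi=T-2$. Taking $\boldsymbol\xi=\mathbf x$ in (2) yields

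$$\alpha\chi+(1-\alpha)X\le\alpha g^2\bar y+O(g^3).\tag{B.2}$$

Since $X\ge0$, we have $\chi\le\bar\chi$ for some nonnegative $\bar\chi=g^2\bar y+O(g^3)$.

**2) Lower bounds on the path delays.** Write the delay of $(a_k^\sigma,b_k^\sigma)$ as $1+\sigma g+d_k^\sigma$. Let $\Delta=\max\{0,\max_{k,\sigma}(-d_k^\sigma)\}$.

We use two consequences of $p_e\tau_e\ge\gamma_e$, valid for every real $u$:

- if $\tau_e\le1-u$, then $p_e\ge\gamma_e(1+u)$;
- if $p_e\le1-u$, then $\tau_e\ge\gamma_e(1+u)$.

Put $\pi_j=gx_j-\Delta-\bar\chi$. Since $T_j\le2+\bar\chi$, the link $(v_j,t_j)$ has delay at most $1-\pi_j$, and hence power at least $1+\pi_j$. The link $(v_j,o_j)$ therefore has power at most $1-\pi_j$ and delay at least $1+\pi_j$.

By the relay's deadline, $(a_k^\sigma,v_j)$ has delay at most $1-(\pi_j-\bar\chi)$. Its power is thus at least $gw^\sigma_{kj}(1+\pi_j-\bar\chi)$. This leaves at most $1-g\sum_{j\ne k}w^\sigma_{kj}(\pi_j-\bar\chi)$ for $(a_k^\sigma,b_k^\sigma)$. Consequently,

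$$d_k^\sigma\ge g^2y_k^\sigma-6Ng(\Delta+2\bar\chi).$$

In particular $\Delta\le6Ng(\Delta+2\bar\chi)$. Since $6Ng\le1/2$, this gives $\Delta=O(g^3)$, and so

$$d_k^\sigma\ge g^2y_k^\sigma-O(g^3).\tag{B.3}$$

**3) Matching upper bounds.** By the anchor's deadline, $(z,a_k^\sigma)$ has delay at most $1-\sigma g+\chi-d_k^\sigma$. Its power is therefore at least $1+(d_k^\sigma-\chi)/(1-\sigma g)$. The hub budget gives

$$\sum_{k,\sigma}\frac{g^2(y_k^\sigma-\bar y)+(d_k^\sigma-g^2y_k^\sigma)+(g^2\bar y-\chi)}{1-\sigma g}\le0 .$$

The first terms of the numerators contribute $O(g^3)$ in total, because $\sum_{k,\sigma}(y_k^\sigma-\bar y)=0$. Each remaining term is at least $-O(g^3)$ by (B.2) and (B.3). Hence each is $O(g^3)$:

$$d_k^\sigma=g^2y_k^\sigma+O(g^3),\qquad T=2+g^2\bar y+O(g^3).$$

Then (B.2) gives $X=O(g^3)$.

**4) Delay and energy differences.** The keepers bound the delays of $(s_k,a_k^\sigma)$ and $(b_k^\sigma,v_k)$ by $Tg^3$. Since $y_k^0-y_k^1=(W\mathbf x)_k$, the formula for $\delta_k$ follows.

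Every load is at least $1$, so $0\le p_e\tau_e-\gamma_e\le X$ on every link. Summing the inverse gains of Table 1 along the two paths gives the formula for $S_k$.

**5) The weights.** Fix $k\le N$, and let $\boldsymbol\xi$ equal $\mathbf x$ except that $\xi_k=x_k+1$. By (B.1), $T'_k\le2-g$, and all other ideal delays are at most $2+O(g^2)$. Inequality (2) gives $T\le2-\theta_kg+O(g^2)$. Since $T=2+O(g^2)$, we obtain $\theta_k=O(g)$. ∎

### B.2. Proof of Theorem 2

**1) The routing step.** The resource step is $0$-balanced, so Lemma 4 applies. Put $\boldsymbol\phi=W\mathbf x+\mathbf c$, so that $\|\boldsymbol\phi\|_\infty\le N$. Then $\delta_k>0$ and

$$\kappa_k:=\frac{S_k}{\alpha\delta_k}=\frac{1+g\phi_k+O(g^2)}K .$$

By Lemma 2, all commodities with one path have a common LSE weight $\beta_*$ at $\mathbf x^+$. Free commodity $k$ has weight $\beta_k=\beta_*e^{\mu\delta_k(x_k^+-x_k)}$. The partial derivative of the routing objective at $\mathbf x^+$ is $\alpha\delta_k(\beta_k-\kappa_k)$. The optimality conditions therefore read

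$$x_k^+=\Pi_{[0,1]}\Big(x_k+\frac1{\mu\delta_k}\ln\frac{\kappa_k}{\beta_*}\Big).\tag{B.4}$$

The projection can only shorten the step, so $\beta_k$ lies between $\beta_*$ and $\kappa_k$.

Let $\eta=\max_k|K\kappa_k-1|\le gN+O(g^2)$. If $K\beta_*\ge1$, then $K\beta_k\ge1-\eta$ for all $k\le N$. If $K\beta_*\le1$, then $K\beta_k\le1+\eta$ for all $k\le N$. The weights sum to one and $K-N\ge2N^2Q$, so in both cases

$$|K\beta_*-1|\le\frac{N\eta}{K-N}\le\frac g{2Q}+O(g^2).$$

Together with $\delta_k=g+O(g^2)$, this gives

$$\Big|\frac1{\delta_k}\ln\frac{\kappa_k}{\beta_*}-\phi_k\Big|\le\frac1{2Q}+O(g)\le\frac1Q .$$

None of these estimates involves $\mu$. Substituting in (B.4) proves (a).

**2) Stationary points.** By Lemma 1, the KKT points in (b) are $g^3$-stationary. By Lemma 4,

$$\frac{\partial\mathcal L_\theta}{\partial x_k}=\alpha\theta_k\delta_k-S_k=-\frac{\alpha g}K+O(g^2)<0 .$$

Hence $x_k=1$ for every $k$. A global minimizer of $\mathcal J$ exists and is a KKT point, which proves (b).

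**3) The objective gap.** By Lemma 4 and Table 1,

$$\min_{\mathbf l,\mathbf p}\mathcal J(\mathbf x,\mathbf l,\mathbf p)=2\alpha+(1-\alpha)\sum_em_e\gamma_e+O(g^2)=\mathcal J^*+\frac{\alpha g}K\sum_{k\le N}(1-x_k)+O(g^2).$$

This proves (c). ∎

## Appendix C. Theoretical proofs for the simulation

*Proof of Theorem 3.* We design an affine field $\boldsymbol\varphi$ on a cube. Its coordinates are called *units*, and $\varphi_k$ is the *drive* of unit $k$. No drive will depend on its own unit. The number of units and all coefficients will be polynomially bounded, and the coefficients will be multiples of $1/4$.

Write $F$ with $D$ NOR gates, so that every output and its complement are available. Put $\Lambda=11(D+3)$. Let $R\ge\max\{100,\Lambda\}$ be a polynomially bounded integer that bounds the number of units and the absolute values of all coefficients. Apply Theorem 2 to $\boldsymbol\varphi/R$ with $Q=100R$. BCD then follows

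$$\mathbf x^{(n+1)}=\Pi\big(\mathbf x^{(n)}+\lambda_n(\boldsymbol\varphi(\mathbf x^{(n)})+\mathbf e^{(n)})\big),\qquad\lambda_n=\frac1{R\mu^{(n)}},\quad\|\mathbf e^{(n)}\|_\infty\le0.01 .$$

We measure *time* by the sum of the step sizes. Note that $\lambda_n\le\min\{0.01,1/\Lambda\}$.

**1) The clock.** Take units $u_1,\dots,u_4$, and write $u_{i+4}=1-u_i$ with indices modulo $8$. The drive of $u_{i+1}$ is $u_i-\frac12$. This rule is consistent with complementation.

*Stage $i$* begins in a state with $u_{i-1}=u_{i-2}=u_{i-3}=1$ and $u_i\le0.3$. In particular $u_{i+1}=0$. The stage ends when $u_i$ reaches $1$.

While $u_{i+1}\le0.3$, the drives of $u_{i-2}$ and $u_{i-1}$ are at least $0.2$, so both stay at $1$. Hence $u_i$ rises at a speed in $[0.49,0.51]$. In one step, $u_{i+1}$ rises by at most $\lambda_n(u_i-0.49)_+$. Bound the steps before the last by an integral and the last step separately. The total rise of $u_{i+1}$ is at most

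$$\frac1{0.49}\int_{0.49}^1(u-0.49)\,du+0.0051<0.3 .$$

Thus $u_{i+1}\le0.3$ throughout the stage, and stage $i$ is followed by stage $i+1$. Each stage takes a bounded amount of time, and at least time $1$.

Put $G_j=u_{j+1}+u_{j+2}+u_{j+3}$. During stage $i$, the values $u_{i-1},u_{i-2},u_{i-3}$ are at least $0.7$, and $u_{i+2}=u_{i+3}=0$. Therefore

$$G_j\le0.3\text{ in stage }j,\qquad G_j\ge0.7\text{ in stages }j+2,\dots,j+6.\tag{C.1}$$

**2) Gates.** A NOR unit has drive $\Lambda(\frac12-I)$, where $I$ is the sum of its nonnegative inputs. While $I\ge0.7$, it falls at speed at least $\Lambda/10$ to exactly $0$ and stays there. While $I\le0.3$, it rises in the same way to exactly $1$.

Either move takes time at most $11/\Lambda$, which we call a *gate delay*. Every stage contains at least $D+3$ gate delays.

**3) Latches.** A latch has data inputs $d,\bar d$, a control input $G$, and four units:

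$$\mathrm{set}=\mathrm{NOR}(\bar d,G),\quad\mathrm{rst}=\mathrm{NOR}(d,G),\quad q=\mathrm{NOR}(\mathrm{rst},\bar q),\quad\bar q=\mathrm{NOR}(\mathrm{set},q).$$

It is *at rest* if $\mathrm{set}=\mathrm{rst}=0$ and $(q,\bar q)$ is $(1,0)$ or $(0,1)$. While $G\ge0.7$, a latch at rest does not move, whatever its data are.

Suppose instead that it starts at rest and its data stay at $(d,\bar d)=(1,0)$. Then $\mathrm{rst}$ stays at $0$ for every $G$. Three gate delays with $G\le0.3$ give successively $\mathrm{set}=1$, $\bar q=0$ and $q=1$. Once $(q,\bar q)=(1,0)$, these two values persist regardless of $\mathrm{set}$. A later gate delay with $G\ge0.7$ returns the latch to rest.

The data $(0,1)$ are handled symmetrically. If the latch already stores the incoming value, $q$ and $\bar q$ never move.

**4) One application of $F$.** Use two registers $Y$ and $Z$, each with $\nu$ latches. The circuit reads $Y$. Register $Z$ has control $G_8$ and takes its data from the circuit. Register $Y$ has control $G_4$ and takes its data from $Z$.

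Suppose that at the beginning of stage $7$ both registers are at rest, $Y$ stores $\omega$, and all gates have their correct values for $\omega$. By (C.1), the cycle proceeds as follows.

- In stages $7,8,1,2$, register $Y$ and the circuit do not move. Register $Z$ holds $F(\omega)$ by the end of stage $8$ and is at rest by the end of stage $2$.
- In stages $3,4,5,6$, register $Z$ does not move. Register $Y$ holds $F(\omega)$ by the end of stage $4$. The circuit settles by the end of stage $5$, and $Y$ is at rest by the end of stage $6$.

The hypothesis then holds again with $F(\omega)$ in place of $\omega$. We start from a $0/1$ state that satisfies it, with $\omega_0$ in both registers.

**5) Halting.** Let $f$ be the unit $q$ of the first latch of $Y$. Add units $H_1,H_2,H_3$, initially $0$, with respective drives

$$\Lambda\big(f+H_2-\tfrac14\big),\qquad\Lambda\big(f+H_1-\tfrac14\big),\qquad\Lambda\big(H_1+H_2-\tfrac32\big).$$

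Add $\Omega H_3$ to every other drive, where the integer $\Omega$ exceeds the absolute values of those drives on the cube by at least $1$. Steps 1–4 remain valid while $H_3=0$.

As long as $f$ has stayed at $0$, all three new units stay at $0$, so $\|\mathbf x^{(n)}-\mathbf 1\|_\infty=1$. If the circuit never accepts, this holds forever. If also $\Sigma_n\to\infty$, the clock passes through infinitely many stages and the routings do not converge. This proves (a).

Now suppose the circuit accepts at time $m$. The unit $f$ stays at $0$ for at least $8(m-1)+4\ge m$ stages. The elapsed time is $\Sigma_n/R$, so the first claim of (b) follows.

Finally, let $\Sigma_n\to\infty$. If $H_3$ stayed at $0$ forever, then $f$ would equal $1$ for a whole stage. This would give $H_1=H_2=1$ and make $H_3$ rise, a contradiction. So $H_3$ leaves $0$ at some iteration, which requires $H_1+H_2\ge1.49$.

At that iteration $H_1,H_2\ge0.49$. From then on both have drive at least $0.24\Lambda$, whatever $f$ does. They reach $1$ and stay there, then $H_3$ does, and then every other unit does. This proves (b). ∎

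## References

[1] K.-X. Hu, J. Gondzio, C. Kou, Block coordinate descent for joint delay-energy optimization in multi-hop D2D networks, arXiv:2606.08544 (2026).

[2] L. Grippo, M. Sciandrone, On the convergence of the block nonlinear Gauss–Seidel method under convex constraints, Operations Research Letters 26 (2000).

[3] M. J. D. Powell, On search directions for minimization algorithms, Mathematical Programming 4 (1973).

[4] P. Tseng, Convergence of a block coordinate descent method for nondifferentiable minimization, Journal of Optimization Theory and Applications 109 (2001).

[5] M. Razaviyayn, M. Hong, Z.-Q. Luo, A unified convergence analysis of block successive minimization methods for nonsmooth optimization, SIAM Journal on Optimization 23 (2013).

[6] A. Vattani, $k$-means requires exponentially many iterations even in the plane, Discrete & Computational Geometry 45 (2011).

[7] T. Roughgarden, J. R. Wang, The complexity of the $k$-means method, in: Proceedings of ESA, 2016.

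[8] J. Fearnley, R. Savani, The complexity of the simplex method, in: Proceedings of STOC, 2015.

[9] V. Chatziafratis, T. Roughgarden, J. R. Wang, On the computational power of online gradient descent, in: Proceedings of COLT, 2019.

[10] G. P. Andrade, R. Frongillo, G. Piliouras, Learning in matrix games can be arbitrarily complex, in: Proceedings of COLT, 2021.

[11] J. Šíma, P. Orponen, Continuous-time symmetric Hopfield nets are computationally universal, Neural Computation 15 (2003).

[12] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, The complexity of gradient descent: CLS = PPAD ∩ PLS, Journal of the ACM 70 (2022).

[13] I. Anagnostides, I. Panageas, J. Yan, The complexity of Nash equilibrium in network congestion and coordination games, arXiv:2609.33225 (2026).

[14] A. Rubinstein, Inapproximability of Nash equilibrium, SIAM Journal on Computing 47 (2018).
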